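\documentclass[a4paper]{amsart}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\maV{{\mathcal V}}
\def\maE{{\mathcal E}}
\def\maU{{\mathcal U}}
\def\maI{{\mathcal I}}
\def\maJ{{\mathcal J}}
\def\maM{{\mathcal M}}
\def\W{{\mathbb W}}
\def\isdef{\triangleq}

\begin{document}

\title[Stabilizing measures: a short proof]{Stabilizing measures and weighted measures on non-bipartite multigraphs: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a connected non-bipartite multigraph, a theorem of Begeot, Marcovici and Moyal gives six equivalent descriptions of the arrival rates that stabilize the `First Come, First Matched' matching model, in terms of edge weights, random walks, Hall-type inequalities and positive recurrence. We give a short proof of the whole theorem, including the parts that were originally quoted from other papers. Positive edge weights are obtained in one step from a least-squares problem, with no duality or flow theorem. Stability follows from a swap of two adjacent letters and one geometric bound. The only outside result that we need is the textbook criterion for the positive recurrence of a Markov chain.
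\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

In the general stochastic matching model of Mairesse and Moyal \cite{MM16}, items of finitely many classes arrive one at a time and leave in compatible pairs, compatibility being described by a graph. The model can be stable only if every independent set of classes has a smaller arrival rate than its neighborhood. Under the policy `First Come, First Matched' (\textsc{fcfm}), this Hall-type condition is also sufficient, and the stationary distribution has a product form. This was proven in \cite{MBM21} for graphs and in \cite{BMMR21} for graphs with self-loops, by the time reversal of auxiliary chains, following \cite{ABMW18}. A simpler route was found by Comte \cite{Com22}, who recognized the model as an order-independent loss queue \cite{BKK95,BK96}. There, the partial balance equations are checked by induction on the length of the buffer, and the normalizing constant is split into products of geometric series. It is noted in \cite{Com22} that this method adapts to self-loops.

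Begeot, Marcovici and Moyal \cite[Theorem 1]{BMM21} showed that, on a connected non-bipartite multigraph, these stabilizing rates are exactly the weighted degrees of positive edge weights, and so the invariant measures of reversible random walks. The central step is to produce the weights from the Hall-type condition. In \cite{BMM21} this takes three stages: Farkas' lemma gives a dual vector, an extremal argument on its level sets turns it into an independent set, and a passage to interiors makes the weights positive. The recent treatments of hypergraphs also go through convex duality \cite[Lemma 3.3]{Mat26}, and the return to independent sets is then made by rounding the extreme rays of the dual cone \cite[Section 4.1]{NB26}. A second method takes as weights the long-run matching rates of a stable policy, see \cite[Section 4.2]{BMM21} and, for simple graphs, \cite[Proposition 3]{CMVB}; it rests on an earlier stability theorem and on the ergodic theorem. Last, one can view the weights as a matrix with prescribed zero pattern and line sums \cite{Bru68,Bru74}, and appeal to network flows or to matrix scaling.

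Our aim is to prove all of \cite[Theorem 1]{BMM21} without quoting any of these results. There are two simplifications.
\begin{enumerate}
\item We fit the weights to the arrival rates by least squares, subject to a small positive lower bound. The nodes left with a deficit then form an independent set, and one inequality shows that the fit is exact. Only the signs of the errors matter, so no level sets or extreme rays appear, and the weights are positive by construction. This also closes a cycle of implications, which spares us a separate passage from independent sets to arbitrary sets.
\item Swapping two adjacent letters changes a single denominator of the product form, so the partial balance equation is a telescoping sum. Discounting each word by its number of distinct letters then bounds the total mass by a single geometric series. No auxiliary chain or decomposition of the state space according to letter sets is needed, and self-loops are not a special case.
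\end{enumerate}
The product form is due to \cite{MBM21,BMMR21}, and the partial balance equation is that of \cite{BKK95,BK96,Com22}: here we only shorten the verifications. Minimizing a sum of squares is also a familiar device. It underlies the nearest-point proof of Farkas' lemma, as well as balanced loads and flows \cite{Haj90,DPSV08}, and a related minimization produces routing probabilities in \cite[Lemma 3.1]{Bra11}.

Section \ref{sec:prelim} contains the definitions, Section \ref{sec:results} the statement, and Section \ref{sec:proof} the proof. The bipartite and asymmetric variants given in \cite{BMM21} are not considered here.

\section{Preliminaries}
\label{sec:prelim}

\subsection{General notations}
For a finite set $A$, we write $|A|$ for its cardinality and $\maM(A)$ for the set of finite measures giving a positive mass to every point of $A$. The normalization of $\mu\in\maM(A)$ is $\bar\mu\isdef\mu/\mu(A)$.

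\subsection{Multigraphs}
A \emph{multigraph} $G=(\maV,\maE)$ consists of a finite set $\maV$ of nodes and a symmetric set $\maE\subset\maV\times\maV$ of edges, which may contain self-loops $(i,i)$. As in \cite{BMM21}, $G$ is always connected and $|\maV|\ge2$, so that every node has a neighbor. For $\maU\subset\maV$, let $\maE(\maU)$ be the set of nodes having a neighbor in $\maU$, and let $\maE(i)\isdef\maE(\{i\})$. A non-empty set $\maI\subset\maV$ is \emph{independent} if $\maI\cap\maE(\maI)=\emptyset$. We call $G$ \emph{non-bipartite} if it contains an odd cycle, a self-loop being a cycle of length one.

\subsection{Weighted measures}
A family of \emph{weights} is a family $\alpha=(\alpha_{i,j})_{(i,j)\in\maE}$ with $\alpha_{i,j}=\alpha_{j,i}>0$. Its \emph{weighted measure} is
\[
\mu^\alpha(i)\isdef\sum_{j\in\maE(i)}\alpha_{i,j},\qquad i\in\maV.
\]

\subsection{Stochastic processes on a multigraph}

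\subsubsection{Random walks}
A \emph{random walk on the edges} of $G$ is a stochastic matrix $P$ on $\maV$ such that $P(i,j)>0$ exactly when $(i,j)\in\maE$. It is \emph{reversible} if $\nu(i)P(i,j)=\nu(j)P(j,i)$ for some $\nu\in\maM(\maV)$ and all $i,j$.

The positivity of $P$ on every edge is left implicit in \cite{BMM21}, where it is used to obtain the weights $\mu(i)P(i,j)$. It cannot be dropped: on a triangle, the measure $(2,1,1)$ is reversible for a walk that ignores one edge, but it violates $(iv)$ below.

\subsubsection{The matching model}
The buffer is a word listing the classes of the waiting items, oldest first. The state space $\W$ consists of the words $w=w_1\cdots w_n$ over $\maV$ such that $(w_k,w_l)\notin\maE$ for all $k\ne l$, including the empty word $\varepsilon$. Let $S(w)$ be the set of letters of $w$, and $\maE(w)\isdef\maE(S(w))$.

In the model $(G,\textsc{fcfm},\bar\mu)$, the classes of the successive arrivals are independent with law $\bar\mu$. An arrival of class $j$ changes $w$ into $wj$ if $j\notin\maE(w)$. Otherwise, it erases the first letter of $w$ that is a neighbor of $j$. This Markov chain is irreducible: any $w\in\W$ is reached from $\varepsilon$ by the arrival of its letters, and any $w\neq\varepsilon$ is shortened by the arrival of a neighbor of $w_1$. The \emph{continuous-time} model $(G,\textsc{fcfm},\mu)$ obeys the same rule, the classes $i\in\maV$ arriving according to independent Poisson processes of intensities $\mu(i)$. Either model is \emph{stable} if it is positive recurrent.

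We will use the following standard criterion \cite[Theorems 1.7.6 and 1.7.7]{Nor97}: if an irreducible discrete-time Markov chain on a countable set has an invariant measure $\pi$ with positive finite entries, then it is positive recurrent if and only if $\pi$ has finite total mass.

\section{Result}
\label{sec:results}

\begin{theorem}[{\cite[Theorem 1]{BMM21}}]
\label{thm:main}
For a connected non-bipartite multigraph $G=(\maV,\maE)$ and a measure $\mu\in\maM(\maV)$, the six assertions below are equivalent.
\begin{enumerate}
\item[{\it (i)}] Some reversible random walk on the edges of $G$ leaves $\mu$ invariant.
\item[{\it (ii)}] $\mu=\mu^\alpha$ for some family of weights $\alpha$.
\item[{\it (iii)}] $\mu(\maU)<\mu(\maE(\maU))$ for every non-empty $\maU\subsetneq\maV$.
\item[{\it (iv)}] $\mu(\maI)<\mu(\maE(\maI))$ for every independent set $\maI$.
\item[{\it (v)}] The discrete-time model $(G,\textsc{fcfm},\bar\mu)$ is stable.
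\item[{\it (vi)}] The continuous-time model $(G,\textsc{fcfm},\mu)$ is stable.
\end{enumerate}
\end{theorem}

We prove the cycle $(ii)\Rightarrow(i)\Rightarrow(iii)\Rightarrow(iv)\Rightarrow(ii)$ in Section \ref{subsec:static}, and $(iv)\Leftrightarrow(v)\Leftrightarrow(vi)$ in Section \ref{subsec:dynamic}. Neither part depends on the other. Section \ref{subsec:rates} is a complement giving explicit weights.

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

\subsection{Weights, walks and inequalities}
\label{subsec:static}

\subsection*{$(ii)\implies(i)$}
Set $P(i,j)=\alpha_{i,j}/\mu(i)$ on $\maE$ and $P(i,j)=0$ elsewhere. Then $P$ is stochastic and $\mu(i)P(i,j)$ is symmetric in $(i,j)$, so $\mu$ is reversible, hence invariant.

\subsection*{$(i)\implies(iii)$}
Let $\maU\subset\maV$ be non-empty. The walk can step into $\maU$ only from $\maE(\maU)$, so
\[
\mu(\maU)=\sum_{j\in\maE(\maU)}\mu(j)P(j,\maU)\le\mu(\maE(\maU)).
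\]
Equality forces $P(j,\maU)=1$ for all $j\in\maE(\maU)$, that is, $\maE(\maE(\maU))\subset\maU$. Since $G$ is connected and has an odd cycle, any two nodes are joined by a walk of even length. Thus equality implies $\maU=\maV$.

\subsection*{$(iii)\implies(iv)$}
An independent set is non-empty, and it differs from $\maV$ because $G$ has an edge.

\subsection*{$(iv)\implies(ii)$}
Choose $\delta>0$ such that $\delta\le\mu(i)$ for all $i\in\maV$, and $\delta\le\mu(\maE(\maI))-\mu(\maI)$ for all independent sets $\maI$. Let $\eta\isdef\delta/|\maE|$, where $|\maE|$ counts ordered pairs. Among the families of weights whose entries are all at least $\eta$, take $\alpha$ minimizing
\[
F(\alpha)\isdef\sum_{i\in\maV}\bigl(\mu(i)-\mu^\alpha(i)\bigr)^2.
\]
The minimum is attained, as $F$ is continuous on this closed set and tends to infinity with the largest weight. Let $y\isdef\mu-\mu^\alpha$. The derivative of $F$ with respect to the weight $\alpha_{i,j}=\alpha_{j,i}$ is $-2(y(i)+y(j))$, or half of this if $i=j$. A weight can always be raised, and it can be lowered unless it equals $\eta$. Hence, for every $(i,j)\in\maE$,
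\begin{equation}
\label{eq:opt}
y(i)+y(j)\le0,\qquad\text{and}\qquad\alpha_{i,j}=\eta\ \text{ whenever }\ y(i)+y(j)<0.
\end{equation}
Let $\maI\isdef\{i:y(i)>0\}$ and $\maJ\isdef\{j:y(j)<0\}$. By the first part of \eqref{eq:opt}, $\maE(\maI)\subset\maJ$, so $\maI$ is independent or empty. By the second part, every edge $(j,i)$ with $j\in\maJ$ and $i\notin\maI$ has weight $\eta$, so $\mu^\alpha(\maJ)\le\mu^\alpha(\maI)+\eta|\maE|$. Therefore
\begin{equation}
\label{eq:error}
\sum_{i\in\maV}|y(i)|=\mu(\maI)-\mu(\maJ)+\mu^\alpha(\maJ)-\mu^\alpha(\maI)\le\mu(\maI)-\mu(\maJ)+\delta.
\end{equation}
Suppose that $y\ne0$. Then either $\maI$ is independent and $\maJ\supset\maE(\maI)$, or $\maI$ is empty and $\maJ$ is not. In both cases $\mu(\maJ)-\mu(\maI)\ge\delta$, so the right-hand side of \eqref{eq:error} is at most $0$, a contradiction. Hence $\mu=\mu^\alpha$.

\subsection{Stability}
\label{subsec:dynamic}

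\subsection*{$(v)\iff(vi)$}
Every arrival changes the buffer. So the jump chain of the continuous-time model is the discrete-time model, and the holding time in every state is exponential with mean $1/\mu(\maV)$. The mean return times to $\varepsilon$ in the two models thus differ by the factor $\mu(\maV)$.

\subsection*{$(iv)\iff(v)$}
Both assertions are unchanged when $\mu$ is rescaled, so we assume from now on that $\mu(\maV)=1$. For $w=w_1\cdots w_n\in\W$, set
\begin{equation}
\label{eq:pi}
r(w)\isdef\mu(\maE(w)),\qquad\pi(w)\isdef\prod_{k=1}^n\frac{\mu(w_k)}{r(w_1\cdots w_k)}.
\end{equation}
In particular, $r(\varepsilon)=0$ and $\pi(\varepsilon)=1$. For $i\in\maV$, let $D(w,i)$ be the sum of $\pi(v)\mu(j)$ over the pairs $(v,j)\in\W\times\maV$ such that an arrival of class $j$ turns $v$ into $w$ by erasing a letter $i$.

\begin{lemma}
\label{lem:balance}
For all $w\in\W$ and $i\in\maV$,
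\begin{equation}
\label{eq:balance}
D(w,i)=\pi(w)\,\mu(i)\,\mathbf 1_{\{i\notin\maE(w)\}}.
\end{equation}
Consequently, $\pi$ is an invariant measure of the discrete-time model.
\end{lemma}

\begin{proof}
For $0\le k\le n$, let $v^k\isdef w_1\cdots w_k\,i\,w_{k+1}\cdots w_n$. We sort the pairs $(v,j)$ counted in $D(w,i)$ by the position $k+1$ of the erased letter, which forces $v=v^k$. If $i\in\maE(w)$, then no $v^k$ lies in $\W$, and $D(w,i)=0$. Otherwise they all do. Set
\[
a_k\isdef r(w_1\cdots w_k),\qquad b_k\isdef r(w_1\cdots w_k\,i).
\]
The letter in position $k+1$ of $v^k$ is erased exactly when the incoming class is in $\maE(w_1\cdots w_k\,i)\setminus\maE(w_1\cdots w_k)$, which has probability $b_k-a_k$.

For $k\ge1$, the words $v^{k-1}$ and $v^k$ differ by a swap of positions $k$ and $k+1$. In \eqref{eq:pi}, this swap permutes the numerators and changes only the $k$-th denominator, from $b_{k-1}$ to $a_k$. Thus $\pi(v^k)a_k=\pi(v^{k-1})b_{k-1}$. As $a_0=0$, we get a telescoping sum,
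\[
D(w,i)=\sum_{k=0}^n\pi(v^k)(b_k-a_k)=\pi(v^n)b_n=\pi(w)\mu(i),
\]
which proves \eqref{eq:balance}.

Summing over $i$, the mass that enters $w$ by an erasure is $\pi(w)(1-r(w))$. The mass that enters $w$ by the addition of a letter is $\pi(w_1\cdots w_{n-1})\mu(w_n)=\pi(w)r(w)$ if $n\ge1$, and $0=\pi(w)r(w)$ if $n=0$. The total is $\pi(w)$.
\end{proof}

By the criterion recalled in Section \ref{sec:prelim}, it remains to show that $\pi(\W)<\infty$ if and only if $(iv)$ holds.

If $\maI$ is independent, then every word $w$ over $\maI$ lies in $\W$ and has $r(w)\le\mu(\maE(\maI))$. Hence $\pi(\W)\ge\sum_{n\ge0}\bigl(\mu(\maI)/\mu(\maE(\maI))\bigr)^n$, and $\pi(\W)<\infty$ implies $(iv)$.

Conversely, assume $(iv)$. Choose $\rho\in(0,1)$ such that $\mu(\maI)\le\rho\,\mu(\maE(\maI))$ for all independent sets $\maI$, and let $c\isdef\min_{i\in\maV}\mu(i)$. Fix $w\in\W$. The letters already in $w$ that can be appended to it form the set $\maI=S(w)\setminus\maE(w)$, which is independent or empty. We have $r(wi)\ge\mu(\maE(\maI))$ for $i\in\maI$, and $r(wi)\ge c$ for any other letter $i$ that can be appended. Since $\pi(wi)=\pi(w)\mu(i)/r(wi)$, it follows that
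\[
\sum_{i\in S(w)\setminus\maE(w)}\pi(wi)\le\rho\,\pi(w),\qquad
\sum_{i\notin S(w)\cup\maE(w)}\pi(wi)\le\frac{\pi(w)}{c}.
\]
Take $t\in(0,1)$ so small that $\theta\isdef\rho+t/c<1$, and set $\pi_t(w)\isdef t^{|S(w)|}\pi(w)$. The two bounds give
\[
\sum_{i\,:\,wi\in\W}\pi_t(wi)\le\theta\,\pi_t(w).
\]
So the words of length $n$ have total $\pi_t$-mass at most $\theta^n$. As $|S(w)|\le|\maV|$, we conclude that $\pi(\W)\le t^{-|\maV|}/(1-\theta)<\infty$. This ends the proof of Theorem \ref{thm:main}. \qed

\subsection{A direct proof of $(v)\implies(ii)$, with explicit weights}
\label{subsec:rates}

It is shown in \cite[Section 4.2]{BMM21} that the matching rates of a stable model can serve as weights. For \textsc{fcfm}, this follows by summing \eqref{eq:balance}, with no ergodic theorem. Assume $(v)$, with $\mu(\maV)=1$, and let $\Pi\isdef\pi/\pi(\W)$. For $(i,j)\in\maE$, let $A_{i\to j}$ be the set of states in which an arrival of class $i$ erases a letter $j$, and set
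\[
\alpha_{i,j}\isdef\mu(i)\,\Pi(A_{i\to j})+\mu(j)\,\Pi(A_{j\to i}).
\]
This family is symmetric, and it is positive because $A_{i\to j}$ contains the one-letter word $j$. Now sum over $j\in\maE(i)$. The first terms add up to $\mu(i)\,\Pi\{w:i\in\maE(w)\}$. The second terms add up to $\sum_{w}D(w,i)/\pi(\W)$, which equals $\mu(i)\,\Pi\{w:i\notin\maE(w)\}$ by \eqref{eq:balance}. Hence $\mu^\alpha(i)=\mu(i)$ for all $i\in\maV$.

\end{document}
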